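# The Sample Complexity of Bayes-Optimal Learning for Blind Inverse Problems, with and without Paired Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a blind inverse problem, the signal and the forward operator are both random and their laws are unknown. Existing sample complexity results for this setting concern the best linear reconstruction in finite dimension. We study the Bayes-optimal reconstruction, which is nonlinear, in Hilbert spaces and at a fixed level of Gaussian noise. For every bounded class of operators $\mathcal A$ and every bounded class of signals containing zero and another point, we determine the exponent of the number of pairs needed to reach excess risk $\varepsilon$. It equals $1+p/2$, where $p$ is the entropy exponent of the set $\operatorname{conv}(\mathcal A)x$ for the worst single signal $x$. For blind deconvolution of $H^r$ signals in dimension $D$, with arbitrary random blur, this gives $\varepsilon^{-1-D/(2r+D)+o(1)}$ pairs. We then consider unpaired data, for operators with common singular vectors. Pairing does not improve the exponent when the signals have nonnegative coordinates. For signed signals, the unpaired sample complexity is quasi-polynomial, exponential or infinite, according to whether the multipliers stay away from zero, can vanish, or can change sign. All upper bounds come with matching lower bounds.

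## 1 Introduction

An imaging device is rarely calibrated exactly, and its response may change between acquisitions. A standard model is
$$y=Ax+\sigma\xi, \tag{1}$$
where the signal $x\sim\pi_x$ and the linear operator $A\sim\pi_A$ are unobserved, and $\xi$ is Gaussian white noise. Blind deconvolution is the main example. The reconstruction with minimum mean square error (MMSE) is
$$f^*(y)=\mathbb E[x\mid y].$$
It is the target of every method trained with the square loss, and it depends on both unknown laws. We ask how many examples are needed to learn it.

Buskulic, Calatroni, Rosasco and Villa [1] studied this question for the best *linear* estimator (LMMSE), following non-blind results such as [2]. In finite dimension they obtained a closed form and a sampling error of order $1/N$. They left open both nonlinear estimators and infinite-dimensional spaces.

General operator learning theory does not answer these questions. Lipschitz operators cannot be learned at any algebraic rate [3]. Minimax exponents are known for classes of holomorphic operators under product designs [4], but this requires assumptions on the target map and the input law that (1) does not supply. The survey [5] asks for classes that matter in applications and have algebraic minimax sample complexity.

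The closest statistical work is by Delaigle and Meister [6]. They estimate the density of functional data corrupted by Gaussian noise through a Hermite series, an idea that we also use. They obtain algebraic rates when the covariance decays at a stretched exponential rate, with a gap between the upper and lower exponents. Algebraic rates for functional regression under supersmoothness conditions appear in [7]. In finite dimension, rates for Gaussian mixtures are characterized by the Hellinger entropy of the mixture class [8], and regression has a parametric rate when the training predictors are observed without noise [9]. None of these results identifies the effect of an unknown forward operator.

Pairs $(x,y)$ are often unavailable. Several methods therefore learn from separate collections of clean and degraded images [10, 11], and [12] analyzes moment matching when all observations share one corruption. We know of no sample complexity result for learning $f^*$ from such data when the operator is random.

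**Contributions.** We allow arbitrary laws on given classes of operators and signals.

(i) For paired data, we determine the exponent of the minimax sample complexity for all such classes (Theorem 1). It depends only on the uncertainty that the operator creates on one known signal. The signal class need not be compact.

(ii) For unpaired data and operators with common singular vectors, we determine the order of the logarithm of the sample complexity (Theorem 2). There are four regimes, ranging from the paired exponent to impossibility.

The noise level is fixed throughout. The constants in our proofs can be exponential in $\sigma^{-2}$, and we do not claim that the learners are computationally efficient.

### 1.1 Notations

The spaces $X$ and $Y$ are real separable Hilbert spaces, and $|\cdot|$ denotes a Hilbert norm. Tensor products carry the Hilbert norm. For a set $K$, the number $\mathcal N(K,\delta)$ is the least number of closed balls of radius $\delta$ covering $K$. Its Gaussian width is $w(K)=\mathbb E\sup_{z\in K}\langle\xi,z\rangle$. We use Sudakov's inequality in the following form: a $\delta$-separated subset of $K$ has at most $\exp(Cw(K)^2/\delta^2)$ points [13].

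We write $\gamma$ for the law of $\xi$, realized as a sequence of independent standard Gaussian coordinates, and $\|\cdot\|_k$ for the norm of $L^k(\gamma)$. Multi-indices $\alpha,\beta$ have finite support. The constants $c,C>0$ may depend on the classes, on $\sigma$ and on auxiliary exponents. They never depend on the laws, the sample size or the accuracy.

## 2 MMSE for blind inverse problems

### General assumptions

- **(A-1)** $A$, $x$ and $\xi$ are independent, and $\sigma>0$ is known.
- **(A-2)** $A$ belongs to a known, nonempty, norm-bounded set $\mathcal A\subset\mathcal L(X,Y)$, and $Ax$ is measurable for each $x$.
- **(A-3)** $x$ belongs to a known Borel subset $\mathcal X$ of the unit ball of $X$. This set contains $0$ and a point $x_0\ne0$.

Nothing else is assumed about $\pi_A$ and $\pi_x$. The excess risk of a reconstruction $f$ is
$$\mathcal E(f)=\mathbb E|f(y)-x|^2-\mathbb E|f^*(y)-x|^2=\mathbb E|f(y)-f^*(y)|^2 .$$

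In formulas and proofs we divide $y$ and the operators by $\sigma$. Thus $y=z+\xi$ with $z=Ax$, and $\|A\|\le R$ for some $R\ge1$.

### 2.1 MMSE to recover $x$

Given $z$, the observation has density $\ell_z(y)=\exp(\langle z,y\rangle-|z|^2/2)$ with respect to $\gamma$. Put $u=(1,x)\in U=\mathbb R\oplus X$. Bayes' formula gives
$$f^*=g/\rho,\qquad G^*=(\rho,g)=\mathbb E[u\,\ell_z],$$
where $\rho$ is the density of $y$.

We recall some facts on Wiener chaos [14]. The multiple Wiener integral $I_k$ maps $Y^{\otimes k}$ linearly into the $k$-th chaos, and
$$\|I_k(T)\|_2^2\le k!\,|T|^2,\qquad \ell_z=\sum_{k\ge0}\frac{I_k(z^{\otimes k})}{k!},\qquad \int I_k(T)\ell_z\,d\gamma=\langle T,z^{\otimes k}\rangle. \tag{2}$$
In coordinates, $\ell_z=\sum_\alpha z^\alpha h_\alpha/\sqrt{\alpha!}$, where the $h_\alpha$ are the orthonormal Hermite polynomials. A function $h$ in the $k$-th chaos satisfies $\|h\|_4\le3^{k/2}\|h\|_2$. By Minkowski's inequality, this also holds for Hilbert-valued $h$.

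Define
$$\Phi(z)=\Big(\sqrt{6^k/k!}\;z^{\otimes k}\Big)_{k\ge0}\in\mathbb F=\bigoplus_{k\ge0}Y^{\otimes k}.$$
Since $\langle\Phi(z),\Phi(z')\rangle=e^{6\langle z,z'\rangle}$, the map $\Phi$ is bounded and Lipschitz on bounded sets. For $T=(T_k)\in U\otimes\mathbb F$, let $\Gamma T=\sum_k I_k(T_k)/\sqrt{6^kk!}$, with $I_k$ acting on the second factor. Then
$$G^*=\Gamma T^*,\qquad T^*=\mathbb E[u\otimes\Phi(Ax)]. \tag{3}$$
The LMMSE uses the moments of order at most two. Formula (3) expresses the MMSE through moments of all orders.

### 2.2 Stability

For $(t,v)\in U$ with $t>0$, let $\mathcal R(t,v)$ be the projection of $v/t$ onto the unit ball. Set $\mathcal R(t,v)=0$ if $t\le0$.

**Lemma 1 (Stability of the MMSE).** *For every $U$-valued function $G=\sum_\alpha G_\alpha h_\alpha$,*
$$\mathcal E(\mathcal R\circ G)\le C\sum_\alpha6^{|\alpha|}|G_\alpha-G^*_\alpha|^2 .$$
*In particular, $\mathcal E(\mathcal R\circ\Gamma T)\le C|T-T^*|^2$ for every $T\in U\otimes\mathbb F$.*

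*Proof.* See Section 5.1.

## 3 Empirical reconstruction of $x$ from paired samples

The learner receives $N$ independent pairs $(x_t,y_t)$ from (1). Each pair has its own unobserved operator $A_t$. Let $N_{\rm pair}(\varepsilon)$ be the least $N\ge1$ for which some learner $\hat f$ satisfies $\mathbb E\,\mathcal E(\hat f)\le\varepsilon$ for all admissible $\pi_A,\pi_x$.

**Definition 1 (Calibration entropy).** Set
$$H(\delta)=\sup_{x\in\mathcal X}\log\mathcal N\big(\operatorname{conv}(\mathcal A)x,\delta\big),\qquad p=\limsup_{\delta\to0}\frac{\log(1+H(\delta))}{\log(1/\delta)}\in[0,\infty].$$

**Theorem 1 (Paired sample complexity).** *Under (A-1)–(A-3), $N_{\rm pair}(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $H(\delta)$ is finite for all $\delta>0$. Moreover,*
$$\limsup_{\varepsilon\to0}\frac{\log N_{\rm pair}(\varepsilon)}{\log(1/\varepsilon)}=1+\frac p2 .$$
*If the upper limit defining $p$ is a finite limit, then $N_{\rm pair}(\varepsilon)=\varepsilon^{-1-p/2+o(1)}$.*

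*Proof.* See Sections 5.2 and 5.3.

The exponent $1+p/2$ is the classical one for estimating a vector in a set of entropy $\delta^{-p}$ from repeated noisy measurements [15]. At the level of exponents, learning the whole map $f^*$ therefore costs the same as measuring the mean response $\mathbb E[A]x$ of the device to one known signal.

The supremum over $x$ stands outside the covering number. The set $\mathcal A\mathcal X$ of all noiseless measurements may have infinite entropy, and so may the class of maps $f^*$. The proof builds a cover that depends on the observed training signals. The upper bound does not use the independence of $A$ and $x$.

To connect with the spectral setting of [1], take $X=Y=\ell^2$ and define
$$\mathcal A_{b,\kappa}=\{\operatorname{diag}(j^{-b}\theta_j):\kappa\le\theta_j\le1\},\qquad \mathcal X_r=\Big\{x:\sum_j j^{2r}x_j^2\le1\Big\}.$$
Here $b\ge0$, $r>0$ and $-1\le\kappa<1$, and we put $s=b+r$. Let $\mathcal X_r^+$ be the set of signals in $\mathcal X_r$ with nonnegative coordinates. When $b,\kappa>0$, membership in $\mathcal X_r$ is an almost sure Hölder source condition: $x$ lies in the image of a ball under $(\mathbb E A^*A)^{r/(2b)}$. The source condition in [1] is imposed on the covariance instead.

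**Corollary 1.**

(a) *If $\mathcal A$ spans a finite-dimensional space, then $N_{\rm pair}(\varepsilon)=\varepsilon^{-1+o(1)}$, even when $\mathcal X$ is the whole unit ball.*

(b) *Let $X=Y=L^2(\mathbb T^D)$. If $\mathcal A$ consists of the convolutions with all probability measures, and $\mathcal X$ is the unit ball of $H^r(\mathbb T^D)$ with $r>0$, then*
$$N_{\rm pair}(\varepsilon)=\varepsilon^{-1-\frac{D}{2r+D}+o(1)} .$$

(c) *For $\mathcal A_{b,\kappa}$ with either $\mathcal X_r$ or $\mathcal X_r^+$, we have $N_{\rm pair}(\varepsilon)=\varepsilon^{-1-\frac1{2s}+o(1)}$.*

*Proof.* See Section 5.4.

In (b), the exponent is below $2$ for every dimension and every positive smoothness. It is strictly smaller than the exponent $1+D/(2r)$ for estimating one unknown $H^r$ image from noisy copies.

## 4 Empirical reconstruction of $x$ from unpaired samples

The learner now receives $N$ independent signals from $\pi_x$ and, independently of them, $N$ independent observations from (1). Define $N_{\rm unp}(\varepsilon)$ as before. The coordinates of $x$ may be arbitrarily dependent, and so may the multipliers $\theta_j$.

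**Theorem 2 (Unpaired sample complexity).** *Let $\mathcal A=\mathcal A_{b,\kappa}$. The following hold as $\varepsilon\to0$.*

(a) *If $\mathcal X=\mathcal X_r^+$, then $N_{\rm unp}(\varepsilon)=\varepsilon^{-1-\frac1{2s}+o(1)}$.*

(b) *If $\mathcal X=\mathcal X_r$ and $\kappa>0$, then $\log N_{\rm unp}(\varepsilon)\asymp\log^2(1/\varepsilon)$.*

(c) *If $\mathcal X=\mathcal X_r$ and $\kappa=0$, then $\log N_{\rm unp}(\varepsilon)\asymp\varepsilon^{-1/2}\log(1/\varepsilon)$.*

(d) *If $\mathcal X=\mathcal X_r$ and $\kappa<0$, then $N_{\rm unp}(\varepsilon)=\infty$.*

*The lower bounds in (b)–(d) hold even if $\pi_x$ is given to the learner.*

*Proof.* See Section 5.5.

Part (a) rests on a blind analogue of the empirical Bayes formulas of Robbins and Tweedie. If $x\ge0$ and $\rho=\sum_\alpha\rho_\alpha h_\alpha$, then
$$f^*(y)=\frac1{\rho(y)}\sum_\alpha\frac{\mathbb E[x\,x^\alpha]}{\mathbb E[x^\alpha]}\,\rho_\alpha h_\alpha(y), \tag{4}$$
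with $0/0=0$. The operator law does not appear, and each ratio lies in the unit ball. This case covers unknown gains or masks acting on nonnegative intensities.

For signed signals, the denominators in (4) can vanish. Parts (b) and (c) show that, when the multipliers are nonnegative, the laws of $x$ and $y$ still determine $f^*$ for every prior. In the worst case, the odd moments of the operator must then be recovered from its even moments. This rules out the polynomial sample complexity of Corollary 1(c).

## 5 Proofs

### 5.1 Proof of Lemma 1

We have $\int\ell_z^t\,d\gamma=e^{t(t-1)|z|^2/2}$. By Jensen's inequality, every mixture $\rho$ of the $\ell_z$ with $|z|\le R$ satisfies
$$\int\rho^t\,d\gamma\le e^{t(t-1)R^2/2}\qquad(t\ge1\text{ or }t<0). \tag{5}$$
Consequently, for $h$ in the $k$-th chaos,
$$\int h^2\rho\,d\gamma\le\|h\|_4^2\|\rho\|_2\le C3^k\|h\|_2^2 . \tag{6}$$

Next, if $t>0$ and $|v|\le t$, then for every $(t',v')$,
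$$|\mathcal R(t',v')-v/t|\le\frac4t\,|(t',v')-(t,v)|. \tag{7}$$
If the distance on the right is at least $t/2$, this holds because the left side is at most $2$. Otherwise $t'>t/2$, and it follows from
$$\frac{v'}{t'}-\frac vt=\frac{(v'-v)-(t'-t)v/t}{t'}.$$

Let $\Delta=G-G^*$ have chaos components $\Delta_k$. By (7) and (5),
$$\mathcal E(\mathcal R\circ G)\le16\int\frac{|\Delta|^2}{\rho}\,d\gamma\le C\|\Delta\|_4^2\le C\Big(\sum_k3^{k/2}\|\Delta_k\|_2\Big)^2\le2C\sum_k6^k\|\Delta_k\|_2^2 .$$
The second claim follows from (2) and (3). ∎

### 5.2 Proof of Theorem 1: upper bound

We need three lemmas. The first is standard.

**Lemma 2 (Selection).** *Given $M$ maps into the unit ball of $X$, let $\hat f$ minimize the empirical square loss among them on $n$ independent pairs. Then*
$$\mathbb E\,\mathcal E(\hat f)\le3\min_f\mathcal E(f)+C\log(2M)/n .$$

*Proof.* The variable $\zeta_f=|x-f(y)|^2-|x-f^*(y)|^2$ has mean $\mathcal E(f)$. It satisfies $|\zeta_f|\le4$ and $\mathbb E\zeta_f^2\le16\mathcal E(f)$. For its empirical mean, Bernstein's inequality gives
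$$\mathbb P\big(|\bar\zeta_f-\mathcal E(f)|>\mathcal E(f)/2+t\big)\le2e^{-cnt}.$$
Hence $Z=\max_f(|\bar\zeta_f-\mathcal E(f)|-\mathcal E(f)/2)_+$ has mean at most $C\log(2M)/n$. Finally, $\bar\zeta_{\hat f}\le\bar\zeta_f$ implies $\mathcal E(\hat f)\le3\mathcal E(f)+4Z$. ∎

The second lemma is a form of a result of Pisier [13, Chapter 9]; see also [16]. We include its derivation from the $\ell$-position theorem [13, Chapters 2–3]. That theorem states that every symmetric convex body $K\subset\mathbb R^d$ has a positive definite image $SK$ with
$$w(SK)\,w((SK)^\circ)\le Cd\log(1+d),$$
where $C$ is universal and $^\circ$ denotes the polar body.

**Lemma 3 (Blocks of small width).** *Let $0<q<2$ and $0<\nu<1/q-1/2$. Let $K$ be a symmetric convex body in a finite-dimensional Euclidean space, with $\log\mathcal N(K,\delta)\le C_0\delta^{-q}$ for all $\delta>0$. Then the identity is a sum of mutually orthogonal projections $Q_0,Q_1,\dots$ with*
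$$\operatorname{rank}Q_i\le2^i,\qquad w(Q_iK)\le C2^{-\nu i}.$$
*The constant depends only on $C_0,q,\nu$.*

*Proof.* Suppose that the dimension $d$ is at least $2$, and choose $k=2^i$ with $k<d\le2k$. Scale $K_0=SK$ so that $w(K_0^\circ)=\sqrt d$. Then $w(K_0)\le C\sqrt d\log(1+d)$.

Let $E$ be spanned by eigenvectors for the $k$ largest eigenvalues of $S^{-1}$. Let $t$ be the smallest of these eigenvalues, and let $P$ project onto $E$. By Jensen's inequality,
$$\mathbb E\|P\xi\|_{K_0}\le\mathbb E\|\xi\|_{K_0}=\sqrt d\le\sqrt{2k}.$$
Since $\mathbb E|P\xi|\ge\sqrt{k/2}$, the mean of $\|\cdot\|_{K_0}$ on the unit sphere of $E$ is at most $2$. Polar integration and Jensen's inequality show that $K_0\cap E$ has at least $2^{-k}$ times the volume of the unit ball of $E$. Hence $K\cap E=S^{-1}(K_0\cap E)$ has at least $(t/2)^k$ times that volume.

It follows that $\mathcal N(K,t/4)\ge2^k$, so $t\le Ck^{-1/q}$. The projection $Q_{i+1}=\mathrm{Id}-P$ has rank at most $k$, and $\|Q_{i+1}S^{-1}\|\le t$. Therefore
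$$w(Q_{i+1}K)\le t\,w(K_0)\le Ck^{1/2-1/q}\log(1+2k)\le C2^{-\nu(i+1)}.$$
Repeat the argument with $PK$, whose covering numbers are no larger. In the end one dimension remains, which defines $Q_0$. The entropy assumption bounds the radius of $K$, and hence $w(Q_0K)$. ∎

The third lemma shows that this structure survives the nonlinear map $\Phi$, with an arbitrarily small loss in the exponent.

**Lemma 4 (Lifting).** *Let $K\subset Y$ satisfy the assumptions of Lemma 3 in its linear span, and let $0<\eta<\nu$. For every $m\ge1$ there is an orthogonal projection $\Pi=\bigoplus_k\Pi_k$ on $\mathbb F$ such that*
$$\sum_k18^k\operatorname{rank}\Pi_k\le Cm^{1+\eta},\qquad w\big((\mathrm{Id}-\Pi)\Phi(K)\big)\le Cm^{-\nu+\eta}.$$

*Proof.* Put $a=\sum_{i\ge0}2^{-\eta i}$ and $L=36a$. For $\mathbf i=(i_1,\dots,i_k)$, write $|\mathbf i|=\sum_l i_l$. Let $\Pi_k$ be the sum of the projections $Q_{i_1}\otimes\dots\otimes Q_{i_k}$ with $L^k2^{|\mathbf i|}\le m$. In particular, degree zero is retained.

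A retained block has rank at most $2^{|\mathbf i|}\le m^{1+\eta}L^{-k}2^{-\eta|\mathbf i|}$. Thus
$$\sum_k18^k\operatorname{rank}\Pi_k\le m^{1+\eta}\sum_k(18a/L)^k=2m^{1+\eta}.$$

For the width, we argue as in Chevet's inequality. Let $K_l=Q_{i_l}K$ have radius $r_l$. By symmetry, $r_l\le\sqrt{\pi/2}\,w(K_l)$. For $v_l,v_l'\in K_l$, telescoping gives
$$\Big|\bigotimes_l v_l-\bigotimes_l v_l'\Big|^2\le k\sum_l|v_l-v_l'|^2\prod_{l'\ne l}r_{l'}^2 .$$
By the Sudakov–Fernique comparison, the set of these elementary tensors has width at most
$$\sqrt k\sum_l w(K_l)\prod_{l'\ne l}r_{l'}\le C^k2^{-\nu|\mathbf i|}.$$
An omitted block satisfies $2^{-\nu|\mathbf i|}\le(L^k/m)^{\nu-\eta}2^{-\eta|\mathbf i|}$. Since width is subadditive,
$$w\big((\mathrm{Id}-\Pi)\Phi(K)\big)\le m^{-\nu+\eta}\sum_k\sqrt{6^k/k!}\;(CaL^{\nu})^k ,$$
and the series converges. ∎

We now construct the learner.

**Step 1: Discretize.** Assume that $H$ is finite, and split $2n$ pairs into two halves. From the first half we build a finite list of elements $T\in U\otimes\mathbb F$. The second half selects among the maps $\mathcal R\circ\Gamma T$ by least squares.

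Let $z_t=A_tx_t$ and $u_t=(1,x_t)$. The unobserved average $\bar T=\frac1n\sum_{t\le n}u_t\otimes\Phi(z_t)$ satisfies $\mathbb E|\bar T-T^*|^2\le C/n$. By Lemmas 1 and 2, a list of size at most $M$ gives
$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\mathbb E\min_T|T-\bar T|^2+\frac{\log(2M)}n\Big). \tag{8}$$

Fix a dense sequence in $\mathcal X$. Let $\tilde x_t$ be its first element within $1/n$ of $x_t$, and put $\tilde u_t=(1,\tilde x_t)$. All nets, projections and bases below are chosen as functions of the $\tilde x_t$. These take countably many values, so the choices are measurable.

**Step 2: The case $p<2$.** Fix $p<q<2$ and $0<\eta<\nu<1/q-1/2$. Choose a finite $1/n$-net $Z_t\subset\mathcal A\tilde x_t$, and let $K_t=\operatorname{conv}(Z_t\cup-Z_t)$.

Every point of $K_t$ has the form $\lambda v-(1-\lambda)v'$, with $\lambda\in[0,1]$ and $v,v'\in\operatorname{conv}(\mathcal A)\tilde x_t$. For $\delta<R$ we therefore have
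$$\log\mathcal N(K_t,\delta)\le2H(\delta/2)+\log(1+4R/\delta)\le C\delta^{-q}.$$
For $\delta\ge R$ one ball suffices. Lemma 4 now gives a projection $\Pi^t$, with constants independent of $t$ and $n$. Write $\bar T=\bar T_1+\bar T_2$, where
$$\bar T_1=\frac1n\sum_tu_t\otimes\Pi^t\Phi(z_t),\qquad \bar T_2=\frac1n\sum_tu_t\otimes(\mathrm{Id}-\Pi^t)\Phi(z_t).$$

The first part can be estimated without bias. Let $\mathcal B_k^t$ be an orthonormal basis of the range of $\Pi_k^t$, and set
$$\hat T_1=\frac1n\sum_tu_t\otimes\sum_k\sqrt{6^k/k!}\sum_{e\in\mathcal B_k^t}I_k(e)(y_t)\,e .$$
Conditionally on all $(x_t,A_t)$, the summands are independent. By (2), the conditional mean is $\bar T_1$. By (2), (6) and Lemma 4,
$$\mathbb E|\hat T_1-\bar T_1|^2\le Cm^{1+\eta}/n .$$

Each $z_t$ is within $(R+1)/n$ of $Z_t$. Hence $\bar T_2$ is within $C/n$ of the Minkowski average
$$\mathcal M=\frac1n\sum_t\tilde u_t\otimes(\mathrm{Id}-\Pi^t)\Phi(Z_t).$$
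The learner knows this finite set. Gaussian width is additive under Minkowski sums, so $w(\mathcal M)\le Cm^{-\nu+\eta}$, however the summands are oriented.

Let $\mathcal M_\delta$ be a maximal $\delta$-separated subset of $\mathcal M$, and use the list $\hat T_1+\mathcal M_\delta$. Sudakov's inequality and (8) give
$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\frac{m^{1+\eta}}n+\delta^2+\frac{m^{-2\nu+2\eta}}{n\delta^2}\Big).$$
With $m=n^{1/(2+2\nu)}$ and $\delta^2=m/n$, this is at most $Cn^{\eta-(1+2\nu)/(2+2\nu)}$. Let $\eta\downarrow0$, then $\nu\uparrow1/q-1/2$, then $q\downarrow p$. The sample complexity exponent is at most $1+p/2$.

**Step 3: The case $p\ge2$.** We apply Maurey's sampling argument at each scale, as in the theory of entropy of convex hulls [17].

For $0\le i\le J$, cover $\mathcal A\tilde x_t$ by at most $e^{H(2^{-i})}$ balls of radius $2^{-i}$. Let $c_i^t(z)$ be the centre of a ball containing $z$. Let $V_i$ be the set of all vectors
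$$\tilde u_t\otimes\big(\Phi(c_i^t(z))-\Phi(c_{i-1}^t(z))\big),\qquad t\le n,\quad z\in\mathcal A\tilde x_t,$$
where the second term is absent for $i=0$. This set has at most $ne^{2H(2^{-i})}$ elements, each of norm at most $C2^{-i}$.

By telescoping, $\bar T$ is within $C(2^{-J}+1/n)$ of a sum $\sum_{i\le J}\bar v_i$ with $\bar v_i\in\operatorname{conv}V_i$. Draw $4^{J-i}$ independent elements of $V_i$ with mean $\bar v_i$. Their average has mean square error at most $C4^{-J}$, so some such average is within $C2^{-J}$ of $\bar v_i$.

Take as list all sums, over $i\le J$, of an average of $4^{J-i}$ elements of $V_i$. By (8),
$$\mathbb E\,\mathcal E(\hat f)\le C(J+1)^24^{-J}+\frac Cn\sum_{i\le J}4^{J-i}\big(\log(2n)+H(2^{-i})\big).$$
Letting $n\to\infty$ and then $J\to\infty$ shows that $N_{\rm pair}$ is finite whenever $H$ is finite. If $2\le p<q<\infty$, the choice $2^J\asymp n^{1/(2+q)}$ gives the bound $Cn^{-2/(2+q)}\log^2(2n)$. Letting $q\downarrow p$ completes the upper bound. ∎

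### 5.3 Proof of Theorem 1: lower bound

**Step 1: The parametric term.** Fix $A\in\mathcal A$ and take $\pi_x=(1-t)\delta_0+t\delta_{x_0}$, with $t\in[1/4,3/4]$. Writing $\ell=\ell_{Ax_0}$, we have
$$f^*=x_0\,\frac{t\ell}{1-t+t\ell},\qquad \rho\ge\frac14 .$$
The derivative of the scalar factor in $t$ is at least $\ell/(1+\ell)^2$. Two values $t,t'$ thus give maps at distance at least $c|t-t'|$ in $L^2(\gamma)$. The Kullback–Leibler divergence per pair is at most $C|t-t'|^2$. Le Cam's two-point method yields $N_{\rm pair}(\varepsilon)\ge c/\varepsilon$.

**Step 2: A learner calibrates the device.** Fix $x\in\mathcal X$ and $\eta\in(0,1)$. The constants below do not depend on $x$. Choose $x'\in\{0,x_0\}$ with $|x-x'|\ge|x_0|/2$.

For a finitely supported law $\pi$ on $\mathcal A$, let $\rho_\pi^x=\mathbb E_\pi\ell_{Ax}$. Note that $\rho_\pi^0=1$. Define
$$F_\pi=\left(\frac{\rho_\pi^{x_0}}{1+\rho_\pi^{x_0}},\ \frac{\rho_\pi^x}{\rho_\pi^{x'}+\rho_\pi^x}\right).$$
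Its components are the posterior probabilities of $x_0$ and of $x$ under the uniform priors on $\{0,x_0\}$ and on $\{x',x\}$.

Run a learner of accuracy $\varepsilon$ on $N_{\rm pair}(\varepsilon)$ pairs from each of these two models. Project its outputs onto the corresponding segments. Each component of $F_\pi$ is then estimated with an error $\phi$ such that $|\phi|\le1$ and $\mathbb E\int\phi^2\rho\,d\gamma\le C\varepsilon$, where $\rho$ is the density of $y$ in that model. By Hölder's inequality and (5), $\int\phi^2d\gamma\le C(\int\phi^2\rho\,d\gamma)^{1-\eta}$. We obtain an estimator with
$$\mathbb E\|\hat F-F_\pi\|_2^2\le C\varepsilon^{1-\eta}. \tag{9}$$

Let $o_1,o_2$ be the odds of the two components. Then $\rho_\pi^{x_0}=o_1$, and $\rho_\pi^x$ equals $o_2$ or $o_1o_2$. Probabilities $f,f'$ with odds $o,o'$ satisfy $|o-o'|=|f-f'|(1+o)(1+o')$. Hence
$$|\rho_\pi^{x_0}-\rho_{\pi'}^{x_0}|+|\rho_\pi^x-\rho_{\pi'}^x|\le W\,|F_\pi-F_{\pi'}|,$$
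where, by (5), each norm $\|W\|_k$ is bounded in terms of $k$ and $R$.

Put $d=\|F_\pi-F_{\pi'}\|_2$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and apply Hölder's inequality with $|F_\pi-F_{\pi'}|\le2$. In either model, the divergence per pair satisfies
$$\mathrm{KL}\le Cd^{2-2\eta}. \tag{10}$$
Also $\langle\mathbb E_\pi Ax,h\rangle=\int\langle h,y\rangle\rho_\pi^x\,d\gamma$ for all $h\in Y$. The Cauchy–Schwarz inequality therefore gives
$$|\mathbb E_\pi Ax-\mathbb E_{\pi'}Ax|\le Cd. \tag{11}$$

**Step 3: From learning to covering.** Consider $M$ functions $F_\pi$ that are $\delta$-separated and lie in a ball of radius $2\delta$. Take $\varepsilon=c\delta^{2/(1-\eta)}$, with $c$ so small that (9) is at most $\delta^2/8$. The nearest of these functions to $\hat F$ is then the correct one with probability at least $1/2$. Fano's inequality and (10) give
$$\log M\le C\big(1+\delta^{2-2\eta}N_{\rm pair}(c\delta^{2/(1-\eta)})\big).$$

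All the $F_\pi$ lie in a ball of radius $2$. Apply this bound successively at $\delta=1,\frac12,\dots,2^{-J}$ to cover them. The vectors $\mathbb E_\pi Ax$ fill $\operatorname{conv}(\mathcal A)x$, so (11) transfers the cover to that set. Taking the supremum over $x$ gives
$$H(C2^{-J})\le C\sum_{i=0}^J\Big(1+4^{-i(1-\eta)}N_{\rm pair}\big(c4^{-i/(1-\eta)}\big)\Big). \tag{12}$$

Thus $H$ is finite whenever $N_{\rm pair}$ is finite. Suppose that $N_{\rm pair}(\varepsilon)\le C\varepsilon^{-a}$ for $\varepsilon\le1$. Step 1 gives $a\ge1$, and (12) with $\eta\downarrow0$ gives $p\le2a-2$. This proves the formula for the upper limit, including the case $p=\infty$.

Finally, suppose that $p$ is a finite limit. For $p=0$, Step 1 suffices. For $p>0$, fix $\tau\in(0,1)$ and take $\eta$ small. By Section 5.2, the terms of (12) with $i\le(1-\tau)J$ sum to at most $C2^{(1-\tau)(p+O(\eta))J}$. This is negligible compared with the left side, which is $2^{(p+o(1))J}$. By monotonicity of $N_{\rm pair}$, the remaining terms give
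$$N_{\rm pair}\big(c4^{-J/(1-\eta)}\big)\ge2^{(p-o(1))J}\,4^{(1-\tau)(1-\eta)J}.$$
Use monotonicity between these values of $\varepsilon$, and let $\eta\downarrow0$ and then $\tau\downarrow0$. The lower limit is at least $1+p/2$. ∎

### 5.4 Proof of Corollary 1

In each case we show that $p$ is a limit and compute it.

(a) A volume bound gives $H(\delta)\le C\log(C/\delta)$ for small $\delta$. Hence $p=0$.

(b) For $i\ge1$, let $Q_i$ project onto the frequencies whose supremum norm lies in $(2^{i-1},2^i]$. Then $|Q_ix|\le C2^{-ir}$.

The function $h\mapsto\langle\xi,(Q_ix)(\cdot-h)\rangle$ is a trigonometric polynomial of degree at most $2^i$ in each variable. By Bernstein's inequality, its supremum norm is at most twice its maximum modulus on a grid of $C2^{iD}$ points. Convolutions are averages of translates, so $w(Q_i\mathcal Ax)\le C\sqrt i\,2^{-ir}$.

Cover the frequencies up to $2^J$ by a volume argument, and the rest by Sudakov's inequality. This gives
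$$H(2\delta)\le C2^{JD}\log(C/\delta)+CJ4^{-Jr}\delta^{-2}.$$
The choice $2^{J(2r+D)}\asymp\delta^{-2}$ yields $p\le2D/(2r+D)$.

Conversely, let $x\in\mathcal X$ be a multiple of the Dirichlet kernel of order $l$, with $|x|=cl^{-r}$. Its translates along the regular grid of $n=(2l+1)^D$ points are orthogonal. Group them into $\lfloor n/2\rfloor$ pairs, choose one from each pair, and average. The Varshamov–Gilbert bound provides $e^{cn}$ such averages at mutual distance at least $cl^{-r}n^{-1/2}$. Thus $H(cn^{-r/D-1/2})\ge cn$, which gives the matching lower limit.

(c) The set $\mathcal Ax$ is convex and lies in a multiple of $\mathcal X_s$. Truncating after $C\delta^{-1/s}$ coordinates gives $H(\delta)\le C\delta^{-1/s}\log(C/\delta)$.

Conversely, take $x_j=n^{-r-1/2}$ for $j\le n$ and $x_j=0$ otherwise. Then $x\in\mathcal X_r^+$, and $\mathcal Ax$ contains an $n$-dimensional cube of side $cn^{-s-1/2}$. Hence $H(cn^{-s})\ge cn$, and $p=1/s$. ∎

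### 5.5 Proof of Theorem 2

**Step 1: Common estimates.** Put $v_j=\sigma^{-1}j^{-b}x_j$ and $R=\max(1,1/\sigma)$. Then $z_j=\theta_jv_j$ and $\sum_jj^{2s}v_j^2\le R^2$. Define
$$\mu_\alpha=\mathbb E\theta^\alpha,\qquad B_\alpha=\frac{\mathbb E[uv^\alpha]}{\sqrt{\alpha!}},\qquad W_\alpha=\mathbb Ev^{2\alpha},\qquad \omega_\alpha=\frac{6^{|\alpha|}W_\alpha}{\alpha!}.$$
By independence, $G^*_\alpha=\mu_\alpha B_\alpha$. Also $|\mu_\alpha|\le1$.

Let $\hat B_\alpha$ and $\hat W_\alpha$ be the empirical versions computed from the clean signals. Then
$$6^{|\alpha|}|B_\alpha|^2\le2\omega_\alpha,\qquad 6^{|\alpha|}\,\mathbb E|\hat B_\alpha-B_\alpha|^2\le\frac{2\omega_\alpha}N,\qquad \sum_{|\alpha|=k}\omega_\alpha\le\frac{(6R^2)^k}{k!}. \tag{13}$$
From the observations we compute $\hat\rho_\alpha=N^{-1}\sum_th_\alpha(y_t)$. Its mean is $\rho_\alpha=\mathbb Ez^\alpha/\sqrt{\alpha!}$. By (6), its variance is at most $C3^{|\alpha|}/N$.

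Let $\Lambda_m=\{\alpha:\prod_j(36j)^{\alpha_j}\le m\}$. For every $\eta>0$,
$$\sum_{\alpha\notin\Lambda_m}\omega_\alpha\le m^{-2s}\,\mathbb E\exp\Big(6\sum_j(36j)^{2s}v_j^2\Big)\le Cm^{-2s}, \tag{14}$$
$$\sum_{\alpha\in\Lambda_m}18^{|\alpha|}\le m^{1+\eta}\prod_j\big(1-18(36j)^{-1-\eta}\big)^{-1}\le Cm^{1+\eta}. \tag{15}$$

**Step 2: Part (a).** Write $B_\alpha=(t_\alpha,B'_\alpha)$. Since $x\ge0$, we have $|B'_\alpha|\le t_\alpha$. Moreover $\rho_\alpha=\mu_\alpha t_\alpha$. Therefore $G^*_\alpha=\rho_\alpha\,(1,\mathcal R(B_\alpha))$, which proves (4).

Set $\hat G_\alpha=\hat\rho_\alpha\,(1,\mathcal R(\hat B_\alpha))$ for $\alpha\in\Lambda_m$, and $\hat G_\alpha=0$ otherwise. For $\alpha\in\Lambda_m$, inequality (7) and $|\rho_\alpha|\le t_\alpha$ give
$$|\hat G_\alpha-G^*_\alpha|\le\sqrt2\,|\hat\rho_\alpha-\rho_\alpha|+4|\hat B_\alpha-B_\alpha| .$$
By Lemma 1 and (13)–(15), the expected excess risk is at most $C(m^{-2s}+m^{1+\eta}/N)$. Take $m=N^{1/(2s+1)}$ and let $\eta\downarrow0$.

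For the lower bound, $2N$ pairs provide an unpaired sample of size $N$. Hence $N_{\rm pair}\le2N_{\rm unp}$, and Corollary 1(c) applies.

**Step 3: Polynomial approximation.** For signed signals we use the duality between polynomial approximation and moment matching, following [18, 19].

For $\kappa\ge0$ and $M\ge1$, let $P_M$ be the best uniform approximation of $\sqrt t$ on $[\kappa^2,1]$ by a polynomial of degree at most $M$. Let $e_M\le1$ be its error. Since $|P_M|\le2$ on this interval, its Chebyshev expansion shows that its coefficients have absolute sum at most $C^M$.

For $\kappa=0$, Bernstein's theorem on the approximation of $|x|$ gives $e_M\asymp1/M$; see [19]. For $\kappa>0$,
$$c^M\le e_M\le(1-\kappa^2)^M. \tag{16}$$
The upper bound follows by truncating the binomial series at $t=1$. For the lower bound, take the finite difference of order $M+1$ with step $h=(1-\kappa^2)/(M+1)$. It annihilates $P_M$. The derivative of order $M+1$ of $\sqrt t$ has modulus at least $M!/2^{M+1}$ on $(0,1]$. Thus $2^{M+1}e_M\ge h^{M+1}M!/2^{M+1}$, which implies (16).

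**Step 4: Upper bounds in (b) and (c).** Let $\delta$ be small, and put $L=\log(1/\delta)$, $m=\delta^{-1/s}$ and $k_0=\lceil CL/\log L\rceil$. Let $\Lambda$ consist of the $\alpha\in\Lambda_m$ with $|\alpha|\le k_0$. By (13) and (14), $\sum_{\alpha\notin\Lambda}\omega_\alpha\le C\delta^2$.

We will construct estimates $\hat\mu_\alpha\in[-1,1]$, with $\hat\mu_0=1$. Set $\hat G_\alpha=\hat\mu_\alpha\hat B_\alpha$ on $\Lambda$ and zero elsewhere. Lemma 1 and (13) give
$$\mathbb E\,\mathcal E(\mathcal R\circ\hat G)\le C\Big(\delta^2+\frac1N+\sum_{\alpha\in\Lambda}\omega_\alpha\,\mathbb E(\hat\mu_\alpha-\mu_\alpha)^2\Big). \tag{17}$$

The even moments satisfy $\mu_{2\beta}W_\beta=\sqrt{(2\beta)!}\,\rho_{2\beta}$. Estimate them by $\check\mu_\beta=\mathcal R(\hat W_\beta,\sqrt{(2\beta)!}\,\hat\rho_{2\beta})$, using the scalar version of $\mathcal R$. When $W_\beta>0$, inequality (7) gives
$$\mathbb E(\check\mu_\beta-\mu_{2\beta})^2\le\frac{C^{1+|\beta|}(2|\beta|)!}{NW_\beta^2}. \tag{18}$$

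For $|\alpha|=k\ge1$, choose the degree
$$M=\lceil CL\rceil\ \text{ if }\kappa>0,\qquad M=\lceil1/(k\delta)\rceil\ \text{ if }\kappa=0.$$
In both cases $e_M\le Ck\delta$. Expand
$$\prod_jP_M(\theta_j^2)^{\alpha_j}=\sum_{\beta\le M\alpha}c_\beta\,\theta^{2\beta},\qquad \sum_\beta|c_\beta|\le C^{kM}.$$
Let $\hat\mu_\alpha$ be $\sum_\beta c_\beta\check\mu_\beta$ clipped to $[-1,1]$. The product differs from $\theta^\alpha$ by at most $k2^ke_M$. By (13), these approximation errors contribute at most $C\delta^2$ to (17).

It remains to bound the sampling errors. By (15) with $\eta=1$, the indices with $W_\alpha\le\delta^2/m^2$ contribute at most $C\delta^2$ to (17), whatever their estimates are. Consider any other $\alpha\in\Lambda$ and any $\beta\le M\alpha$. Since $|v_j|\le R$ and $R\ge1$, Jensen's inequality gives
$$W_\beta\ge\mathbb E(v/R)^{2M\alpha}\ge(R^{-2k}W_\alpha)^M\ge e^{-CLM}.$$
Thus the denominators in (18) are bounded below for all the indices that matter, whatever the prior. By Minkowski's inequality,
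$$\mathbb E\Big(\sum_\beta c_\beta(\check\mu_\beta-\mu_{2\beta})\Big)^2\le\frac1N\exp\big(CkM\log(2kM)+CLM\big).$$

If $\kappa>0$, then $kM\le CL^2/\log L$, and the exponent is at most $CL^2$. If $\kappa=0$, then $kM\le C/\delta$, and it is at most $CL/\delta$. So (17) is at most $C\delta^2$ once $\log N\ge CL^2$, respectively $\log N\ge CL/\delta$. Taking $\delta=c\sqrt\varepsilon$ proves both upper bounds.

**Step 5: Lower bounds in (b)–(d).** Let $x_1=\pm\tau$ with equal probabilities, where $0<\tau\le1$, and let the other coordinates vanish. Put $\lambda=\tau/\sigma$. We compare two laws $\pi_0,\pi_1$ for $\theta_1$, with $\theta_j=1$ for $j\ge2$. The clean signals have the same law under both.

Suppose first that $\kappa\ge0$. By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation one on $[\kappa^2,1]$ that annihilates polynomials of degree at most $M$ and integrates $\sqrt t$ to $e_M$. Normalize its positive and negative parts, and push them forward by $t\mapsto\sqrt t$. This gives laws on $[\kappa,1]$ with
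$$\mathbb E_0\theta_1^{2l}=\mathbb E_1\theta_1^{2l}\quad(l\le M),\qquad |\mathbb E_0\theta_1-\mathbb E_1\theta_1|=2e_M .$$

The two densities of $y$ are
$$\rho^{(i)}=\mathbb E_i\big[e^{-\lambda^2\theta_1^2/2}\cosh(\lambda\theta_1y_1)\big]\ge e^{-R^2/2}.$$
Their Hermite expansions contain only even degrees. Hence
$$\chi^2:=\int\frac{(\rho^{(1)}-\rho^{(0)})^2}{\rho^{(0)}}\,d\gamma\le C\sum_{l>M}\frac{\lambda^{4l}}{(2l)!}\le\frac{C\lambda^{4M+4}}{(2M+2)!}.$$

Let $\hat f$ be a learner of accuracy $\varepsilon$. We may assume that it takes values in the unit ball. Form the statistic $S=\int y_1\hat f_1\,\rho^{(0)}d\gamma$. Under $\pi_i$ we have
$$\int y_1f_1^*\rho^{(i)}d\gamma=\mathbb E[x_1y_1]=\tau\lambda\,\mathbb E_i\theta_1 .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_i\big|S-\tau\lambda\,\mathbb E_i\theta_1\big|\le C\big(\sqrt\varepsilon+\sqrt{\chi^2}\big).$$

Suppose that $\chi^2\le\varepsilon$ and $\tau^2|\mathbb E_0\theta_1-\mathbb E_1\theta_1|\ge C_1\sqrt\varepsilon$, with $C_1$ large. By Markov's inequality, $S$ then distinguishes the two laws with both error probabilities at most $1/4$. Pinsker's inequality forces $N\chi^2\ge1/2$. The following choices meet both conditions for small $\varepsilon$.

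- If $\kappa>0$, take $\tau=\varepsilon^{1/8}$ and $M=\lfloor c\log(1/\varepsilon)\rfloor$, with $c$ so small that (16) gives $e_M\ge\varepsilon^{1/8}$. Then $\chi^2\le\exp(-c'\log^2(1/\varepsilon))$, which proves (b).
- If $\kappa=0$, take $\tau=1$ and $M=\lfloor c\varepsilon^{-1/2}\rfloor$ with $c$ small. Then $\chi^2\le\exp(-c'\varepsilon^{-1/2}\log(1/\varepsilon))$, which proves (c).
- If $\kappa<0$, take $\tau=1$ and use the point masses at $\kappa$ and $-\kappa$ as the two laws. Then $\chi^2=0$, so no sample size suffices. This proves (d). ∎

## 6 Conclusions and Outlook

At a fixed noise level, the exponent of the paired sample complexity of Bayes-optimal reconstruction is determined by one geometric quantity: the entropy of the possible mean responses of the device to a single signal. This answers, at the level of exponents, the nonlinear and infinite-dimensional questions left open in [1]. It also supplies a family of operator learning problems with algebraic minimax rates, as requested in [5]. For operators with common singular vectors, pairs do not improve the exponent for nonnegative signals, while for signed signals they are necessary for polynomial sample complexity.

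Several questions remain. We have not determined the subpolynomial factors in Theorem 1, the constants in Theorem 2(b) and (c), or the optimal dependence on $\sigma$. It would also be useful to know for which operator classes the paired exponent can be attained in polynomial time, and in particular by trained neural networks.
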